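\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,framed}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}[1][Proof]{\noindent{\em #1:}}{\hspace*{\fill}$\diamond$\medskip}

\begin{document}

\title{Least Squares in a Nearly Linear Number of Random Pivots,\\
with Applications to Laplacian and Two-Sparse Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence proofs of nearly-linear-time Laplacian solvers rest on special properties of graphs. We describe a solver whose convergence rests only on statistical leverage, and therefore holds for every matrix. It stores one row basis of a matrix $A$ and one vector. In each step a random row enters the basis, the vector is optimized along the resulting linear dependency, and a row leaves with probability one minus its leverage score.

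Our main result is that, in exact arithmetic, for every real or complex $m\times n$ matrix $A$ of full column rank and every initial basis, $O(m\log m\log(m/\epsilon))$ such pivots solve $A^*Ax=b$ to relative error $\epsilon$ in the energy norm, with high probability. The worst-case convergence rate is $1-\Theta(1/(d\log d))$ per pivot, where $d=m-n$.

Our second result is that a pivot takes $O(\log m)$ arithmetic operations when $A$ has at most two nonzeros per row. All such systems are thus solved in $O(m\log^2m\log(m/\epsilon))$ arithmetic operations, whereas earlier nearly-linear bounds for this class depend on the condition number. For graphs, the algorithm is a Laplacian solver with no low-stretch tree, no sparsifier, no vertex elimination, and no recursion.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Spielman and Teng~\cite{ST14} showed that Laplacian linear systems can be solved in nearly linear time, and Spielman and Srivastava~\cite{SS11} showed that the sparsification step of that solver can be done by sampling edges according to their effective resistances. Drineas and Mahoney~\cite{DM10} observed that these sampling probabilities are the statistical leverage scores of the weighted incidence matrix, and so make sense for any matrix. They proposed a solver that samples by leverage and solves the sampled problem directly. Given the scores, it takes roughly quadratic time. They asked whether an equally simple algorithm could match the running time of Spielman and Teng, and how quickly leverage scores can be approximated for other matrices.

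Simple and fast Laplacian solvers have since been found~\cite{KOSZ13,KS16}. Their analyses, however, use facts particular to graphs, such as the existence of low-stretch spanning trees or the triangle inequality for resistances. In this paper we show that leverage alone is enough. On a graph, our algorithm maintains a spanning tree and a flow that meets the demands, and it repeats the following step.
\begin{quote}
Add a uniformly random non-tree edge to the tree. Push flow around the resulting cycle until the voltage drops around it sum to zero. Then delete an edge of the cycle, chosen with probability proportional to its resistance.
\end{quote}
The main result, stated in Section~\ref{sec:algorithm}, is that a nearly linear number of these steps suffices, and that the same is true of the corresponding step for an arbitrary matrix. Structure is needed only to carry out a step quickly. The second result does this for all matrices with at most two nonzeros per row. Section~\ref{sec:connection} contains the inequality behind the convergence proof, a matching lower bound, and an application to leverage scores.

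\subsection{Bases, circuits, and Laplacian matrices}
\label{sec:bases}

Let $\F$ be $\mathbb R$ or $\mathbb C$, and let $A\in\F^{m\times n}$ have rank $n$. We write $A^*$ for the conjugate transpose, $A_S$ for the rows indexed by a set $S$, and $S+i$ and $S-i$ for the addition and removal of an element. A \emph{basis} is a set $B$ of $n$ rows for which $A_B$ is nonsingular.

For $i\notin B$ there is a nonzero vector $z\in\F^m$, unique up to scaling, that is supported on $B+i$ and satisfies $A^*z=0$. We call it the \emph{circuit} of $B+i$. The set $B+i-j$ is a basis exactly when $z_j\ne0$, and passing to it is a \emph{pivot}. We allow $j=i$.

The \emph{leverage scores} of a matrix are the diagonal entries of the orthogonal projector onto its column space. The column space of $A_{B+i}$ is the hyperplane orthogonal to $z$. Hence the leverage score of row $j$ in $A_{B+i}$ is $1-|z_j|^2/\norm z^2$.

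For a connected graph with positive edge weights $w_e$, let $A$ have the row $\sqrt{w_e}\,(e_u-e_v)^T$ for each edge $e=uv$, and delete one column. Then $A^*A$ is the Laplacian with one vertex grounded. Bases are spanning trees, and a circuit has entries $\pm w_e^{-1/2}$ on a cycle and zeros elsewhere.

\subsection{An overview of the problem}

\begin{problem}\label{prob:main}
\textsc{[Normal equations]} Given $A\in\F^{m\times n}$, a vector $b$ in the range of $L=A^*A$, and $\epsilon\in(0,1)$, let $x_{opt}=L^\dagger b$. Find $\tilde x$ such that
\begin{equation}\label{eq:goal}
\norm{\tilde x-x_{opt}}_L\le\epsilon\norm{x_{opt}}_L,
\qquad\text{where }\norm x_L=\norm{Ax}.
\end{equation}
\end{problem}
This includes Laplacian systems and, with $b=A^*c$, the least-squares problem $\min_x\norm{Ax-c}$. Throughout, arithmetic is exact. A field operation, a conjugation, a comparison, a biased coin flip, or the choice of a uniform index costs one operation. We make no claim about bit complexity.

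The closest earlier algorithm is that of Kelner, Orecchia, Sidford, and Zhu~\cite{KOSZ13}, from which we take the cycle update. It uses one fixed tree, and its number of steps is governed by the total stretch of that tree. With a low-stretch tree it runs in $O(m\log^2n\log\log n\log(1/\epsilon))$ time. The approximate elimination of Kyng and Sachdeva~\cite{KS16} takes $O(m\log^3n\log(1/\epsilon))$ time. More elaborate solvers are faster: Jambulapati and Sidford~\cite{JS21} obtain $O(m(\log\log n)^{O(1)}\log(1/\epsilon))$. We do not improve on the fastest running times for Laplacians.

Matrices with two arbitrary nonzeros per row, or \emph{two-sparse} matrices, arise in generalized flow problems. Daitch and Spielman~\cite{DS08} solve the associated symmetric M-matrix systems by searching for a scaling that makes them diagonally dominant; see~\cite{AJSS19,JKLS25} for extensions and recent uses. The running times of these methods contain at least one factor $\log\kappa$, where $\kappa$ is a condition number. This factor can be of order $n$ even when all entries of $A$ lie in $\{0,1,-2\}$.

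For a general matrix, the analogue of total stretch is $\norm{AA_B^{-1}}_F^2$, and the standard guarantee for a well-chosen basis is $n(m-n+1)$~\cite{AB13}. Alternatively, one can draw a fresh subset by volume sampling~\cite{DRVW06} in every iteration, as in the coordinate-descent and projection methods of~\cite{RK20,DY24}. Producing each independent sample by pivoting then takes a nearly linear number of pivots. When $m=2n$, both approaches give quadratic bounds on the number of steps.

\subsection{Solving linear equations by random pivoting}

We make a single pivot between consecutive updates. With $d=m-n$, Theorem~\ref{thm:main} shows that
\[
O\!\left(d\,\log(2d)\,\log\frac{m}{\epsilon\delta}\right)
\]
pivots solve Problem~\ref{prob:main} with probability $1-\delta$, for every $A$ of full column rank. A dual version for least squares has $n$ in place of both $d$ and $m$ (Corollary~\ref{cor:tall}). The factor $\log d$ in the convergence rate is necessary for this algorithm (Theorem~\ref{thm:lower}).

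The pivots exchange rows of $A$ itself, so, unlike elimination steps on $A^*A$, they preserve its sparsity. For a dense matrix a pivot costs $O(mn)$ operations, and nothing is gained over a QR factorization. For a two-sparse matrix it costs $O(\log m)$, which removes the condition number from the operation count for this class. The same holds if a constant number of dense columns is added (Theorem~\ref{thm:time}), as in two-way fixed-effects regression with covariates. Constant-factor approximations to the leverage scores of these matrices then also take a nearly linear number of operations (Corollary~\ref{cor:lev}).

The sequence of bases that we use is the well-known down-up walk. Its mixing time was determined in~\cite{ALOV19,CGM19,ALOVV21}, and it was implemented with dynamic trees in~\cite{RTF18,ALOVV21} in order to sample spanning trees. Mixing alone does not give our result, because we need about $d$ useful updates within a single mixing time. Consecutive circuits can be strongly correlated, and the current error depends on all of them. Our contribution is to show that these correlations cost only a logarithmic factor.

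\section{A pivoting algorithm for systems of linear equations}
\label{sec:algorithm}

We first give the algorithm, then its accuracy guarantee, and then its running time. We assume $d=m-n\ge1$, since otherwise two solves with the only basis give $x_{opt}$.

\subsection{Our main algorithm}

\begin{framed}
\noindent\textbf{Algorithm 1.}

\noindent\textbf{Input:} $A\in\F^{m\times n}$ of rank $n$, any basis $B$, $b\in\F^n$, and $\epsilon,\delta\in(0,1)$.

\noindent\textbf{Output:} $\tilde x\in\F^n$.

\smallskip
\noindent A \emph{random pivot} picks $i\notin B$ uniformly, finds the circuit $z$ of $B+i$, picks $j$ with probability $|z_j|^2/\norm z^2$, and replaces $B$ by $B+i-j$.
\begin{enumerate}
\item Make $t_0=\lceil c_0\,d\ln(4d/\delta)\rceil$ random pivots, where $c_0$ is the constant of Theorem~\ref{thm:mix} in the Appendix.
\item Let $f\in\F^m$ be the vector supported on $B$ with $A^*f=b$.
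\item Repeat $t_1=\left\lceil d(2+\ln d)\ln\frac{64m^5}{\epsilon^2\delta^3}\right\rceil$ times: make a random pivot and, using its circuit $z$, set
\[
f\leftarrow f-\frac{z^*f}{\norm z^2}\,z .
\]
\item Return $\tilde x=A_B^{-1}f_B$.
\end{enumerate}
\end{framed}

Each update preserves $A^*f=b$ and minimizes $\norm f$ along the circuit. The vector of least norm with $A^*f=b$ is $f_{opt}=Ax_{opt}$. On a graph, $\sqrt{w_e}f_e$ is the current on edge $e$, Step 3 is the step described in the introduction, and Step 4 reads the potentials off the final tree.

\subsection{Approximation accuracy}

\begin{theorem}\label{thm:main}
Let $A\in\F^{m\times n}$ have rank $n<m$, and start Algorithm 1 from any basis. With probability at least $1-\delta$ over the pivots, the output satisfies~\eqref{eq:goal} for all $b\in\F^n$ simultaneously.
\end{theorem}

The proof is best expressed in terms of a subspace $U\subseteq\F^m$ of dimension $d\ge1$. Let the columns of $Q\in\F^{m\times d}$ be an orthonormal basis of $U$. For a set $C$ of coordinates, let $P_C$ be the orthogonal projector onto
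\[
U_C=\{u\in U:\ u_i=0\text{ for all }i\in C\}.
\]
In particular, $P_\emptyset$ projects onto $U$. By the Cauchy--Binet formula, $\mu(N)=|\det Q_N|^2$ is a probability distribution on sets $N$ of size $d$.

\begin{definition}
A step of the \emph{pivot walk} of $U$, from a set $N$ with $\mu(N)>0$, deletes a uniformly random element to obtain a set $C$, and then moves to $C+j$ with probability $(P_C)_{jj}$. If $C^{(1)},C^{(2)},\dots$ are the successive intermediate sets, we put
\[
M_t=(I-P_{C^{(t)}})\cdots(I-P_{C^{(1)}})\,P_\emptyset .
\]
\end{definition}
Here $P_C$ has rank one. We will see in Section~\ref{sec:review} that $(P_C)_{jj}$ is proportional to $\mu(C+j)$. Thus this is the down-up walk of $\mu$, and $\mu$ is stationary for it. The next theorem is proved in Section~\ref{sec:connection}.

\begin{theorem}\label{thm:contract}
For every subspace $U$ of dimension $d\ge1$, the pivot walk started from $\mu$ satisfies, for all $t\ge1$,
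\[
\E\norm{M_t}_F^2\le d\left(1-\frac1{d(2+\ln d)}\right)^{t}.
\]
\end{theorem}

\begin{Proof}[Proof of Theorem~\ref{thm:main}]
Take $U=\ker A^*$, and let $N$ be the complement of $B$. Complementary minors of a unitary matrix have equal modulus, so $\mu(N)$ equals
\[
\nu(B)=|\det A_B|^2/\det(A^*A).
\]
If $C=N-i$, the circuit $z$ of $B+i$ spans $U_C$, and $P_C=zz^*/\norm z^2$. Hence the complements of the bases perform the pivot walk of $U$, regardless of $b$.

The generating polynomial of $\mu$ is $\det(Q^*\operatorname{diag}(y)Q)$, which is log-concave for positive $y$. By Theorem~\ref{thm:mix}, the law of the basis after Step 1 is within total variation distance $\delta/4$ of $\nu$. At a cost of $\delta/4$ in probability, assume that it is exactly $\nu$. Call this basis $B_0$, and call the final basis $B_1$. Both have law $\nu$.

Write $T_B=AA_B^{-1}$. For $i\notin B$ and $j\in B$, Cramer's rule gives $|(T_B)_{ij}|^2=\nu(B+i-j)/\nu(B)$. Each set of size $n$ arises as $B+i-j$ in at most $nd$ ways. Therefore, as in~\cite{AB13},
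\[
\E_{B\sim\nu}\norm{T_B}_F^2\le n+nd\le m^2 .
\]
By Markov's inequality and Theorem~\ref{thm:contract}, each of the bounds
\begin{equation}\label{eq:three}
\norm{T_{B_0}}_F^2\le\frac{4m^2}{\delta},\qquad
\norm{T_{B_1}}_F^2\le\frac{4m^2}{\delta},\qquad
\norm{M_{t_1}}_F^2\le\frac{\epsilon^2\delta^2}{16m^4}
\end{equation}
fails with probability at most $\delta/4$.

Suppose that all three hold, and fix any $b$. Let $f_0$ be the vector of Step 2. Since $b=A^*f_{opt}$, the restriction of $f_0$ to $B_0$ is $T_{B_0}^*f_{opt}$. We have $f_{opt}\perp U$ and $f_0-f_{opt}\in U$, so $f_0-f_{opt}=P_\emptyset f_0$. Each update multiplies $f-f_{opt}$ by $I-P_C$. At the end, therefore, $f-f_{opt}=M_{t_1}f_0$, and
\[
\norm{A(\tilde x-x_{opt})}=\norm{T_{B_1}(f-f_{opt})_{B_1}}
\le\norm{T_{B_1}}_F\norm{M_{t_1}}_F\norm{T_{B_0}}_F\norm{f_{opt}}.
\]
By~\eqref{eq:three}, this is at most $\epsilon\norm{x_{opt}}_L$.
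\end{Proof}

The walk can also be run on the column space of $A$. Its states are then the bases of $A$, and the line $U_{B-j}$ is spanned by the $j$-th column of $T_B$.

\begin{corollary}\label{cor:tall}
Let $A$ have rank $n$, and let $x_{opt}$ minimize $\norm{Ax-c}$. Starting from any basis and any $x$, run the pivot walk of $U=\operatorname{range}(A)$. In each step, move $Ax$ parallel to $U_C$ so as to minimize $\norm{Ax-c}$. With probability at least $1-\delta$, the error $\norm{A(x-x_{opt})}$ falls to at most $\epsilon$ times its initial value within $O(n\log(2n)\log(2n/(\epsilon\delta)))$ steps.
\end{corollary}
\begin{Proof}
Each step multiplies $A(x-x_{opt})\in U$ by $I-P_C$, so the error does not grow while the walk mixes. Apply Theorem~\ref{thm:mix}, and then Theorem~\ref{thm:contract} and Markov's inequality, with $d=n$.
\end{Proof}

\subsection{Running time}

\begin{theorem}\label{thm:time}
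Let $A\in\F^{m\times n}$, with $m\ge2$ and no zero column, have at most two nonzeros per row outside a given set of $r\ge0$ columns. It may have any rank. Then Problem~\ref{prob:main} can be solved, with probability at least $1-\delta$, in
\[
O\!\left((r+1)^3\,m\log^2m\,\log\frac m{\epsilon\delta}\right)
\]
operations. The constant is absolute.
\end{theorem}

\begin{Proof}
Write $A=[A'\ A'']$, where $A''$ holds the $r$ exceptional columns. Regard the columns of $A'$ as vertices. A row of $A'$ with two nonzeros is an edge, a row with one nonzero is attached to one vertex, and a zero row is unattached. We show that a pivot together with its update costs $O((r+1)^3\log m)$, and that the rest of the linear algebra costs $O((r+1)^2m)$.

\smallskip\noindent\emph{The initial basis and the two solves.}
Choose a spanning tree in each component of the graph. On that component, the tree rows have a one-dimensional null space. It is spanned by a vector with no zero entry, found by propagation from a root. If some other row of the component does not annihilate this vector, add that row to the tree rows. Otherwise, discard one column of the component.

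This yields a set $S$ with $A'_S$ nonsingular, and leaves the column space unchanged. A system in $A'_S$ or its adjoint is solved in linear time by propagating along each tree with one undetermined parameter. Gaussian elimination on $A''-A'(A'_S)^{-1}A''_S$ now discards dependent columns of $A''$ and completes $S$ to a basis. The same procedure, applied to $A_B$, performs the solves in Steps 2 and 4.

Discarding dependent columns, together with their entries of $b$, does not change $Ax_{opt}$, because $b$ is in the range of $A^*$. We may therefore assume full column rank.

\smallskip\noindent\emph{The shape of a circuit.}
Let $B$ be a basis, and keep a spanning forest of the graph formed by its edges. Call the other rows of $B$ \emph{extra}. Since $A'_B$ has full column rank, each component has at least as many rows of $B$ as vertices. Call the difference its \emph{excess}. The excesses and the number of unattached rows of $B$ sum to at most $r$. A component of excess $a$ has $a+1$ extra rows.

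When row $i$ enters, call a component \emph{active} if it has positive excess or meets row $i$. On any other component, the vertex equations of $A^*z=0$ form a nonsingular square system, so $z$ vanishes there. Let $X$ consist of $i$, the unattached rows of $B$, and the extra rows of the active components. Then $|X|\le2r+3$. Call the vertices of the rows in $X$ \emph{terminals}.

The equation at a nonterminal leaf forces $z$ to vanish on its edge. Repeating this argument, we see that within each active tree $z$ vanishes outside the smallest subtree containing the terminals. Cut these subtrees at terminals and branch vertices. This gives $O(r+1)$ edge-disjoint paths.

For a forest path $\pi$, let $y_\pi\ne0$ be a vector supported on its edges such that $A^*y_\pi$ vanishes at its inner vertices. This vector is unique up to scaling and is nonzero on every edge of $\pi$. Its scale is determined by the entry of $A^*y_\pi$ at either end, which is nonzero. The circuit is a linear combination of the vectors $y_\pi$ of our paths and the unit vectors of the rows in $X$. These $O(r+1)$ vectors, which we call \emph{pieces}, have disjoint supports. Their images under $A^*$ occupy $O(r+1)$ coordinates in total. Given these images, the coefficients of $z$ are found in $O((r+1)^3)$ operations.

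\smallskip\noindent\emph{The data structure.}
Store the forest in top trees (Theorem~\ref{thm:top}), and store the entries of $f$ on non-forest rows explicitly. A cluster with path $\pi$ stores
\[
A^*y_\pi,\qquad \norm{y_\pi}^2,\qquad y_\pi^*f,
\]
and a scalar $\lambda$ recording an update $f\leftarrow f+\lambda y_\pi$ that has not yet been passed to its children. The first item has at most $r+2$ nonzero entries. Adding $\alpha y_\pi$ to $f$ adds $\alpha$ to $\lambda$ and $\alpha\norm{y_\pi}^2$ to $y_\pi^*f$.

If $\pi$ is the concatenation of $\pi_1$ and $\pi_2$ at a vertex $v$, take
\[
y_\pi=y_{\pi_1}+\theta y_{\pi_2},\qquad \theta=-(A^*y_{\pi_1})_v/(A^*y_{\pi_2})_v,
\]
and store $\theta$. The items for $\pi$ follow from those of the children in $O(r+1)$ operations. When the cluster is split, its pending update passes to the children with coefficients $\lambda$ and $\lambda\theta$. If $\pi$ is the path of just one child, the items are copied from that child and the update is passed to it. To sample an edge $e$ of $\pi$ in proportion to $|(y_\pi)_e|^2$, descend from its cluster, choosing between $\pi_1$ and $\pi_2$ with weights $\norm{y_{\pi_1}}^2$ and $|\theta|^2\norm{y_{\pi_2}}^2$.

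Each cluster also stores its least vertex, which gives every component a name. Extra rows are filed under these names. We keep lists of the unattached rows of $B$ and of the components with positive excess.

\smallskip\noindent\emph{One pivot.}
Collect $X$. Root each active tree at a terminal, and find the branch vertices and the paths by $O((r+1)^2)$ nearest-common-ancestor queries. Expose each path, read its items, and solve for the coefficients of $z$. Since the pieces are disjoint, this also gives $\norm z^2$ and $z^*f$. Update $f$ piece by piece. Sample $j$ by choosing a piece according to its share of $\norm z^2$ and then descending.

If $j$ is a forest edge, cut it. For each row of $X$ other than $j$, link it if it joins two different trees, and otherwise record it as extra. Then refile these extra rows and update the two lists.

A pivot thus uses $O((r+1)^2)$ tree operations, each of cost $O((r+1)\log m)$. Building the initial structure takes fewer than $n$ links, and before Step 4 all pending updates are passed down in one traversal. Theorem~\ref{thm:main} now gives the stated bound.
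\end{Proof}

\section{Connecting the pivot walk and statistical leverage}
\label{sec:connection}

This section proves Theorem~\ref{thm:contract} and shows that its rate is sharp. Immediately after an update, the error is orthogonal to the circuit just used. We will show that a function of the state with this orthogonality property cannot be close to invariant under the walk. We write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

\subsection{Review of volume sampling}
\label{sec:review}

The distribution $\mu$ can be generated by adaptive leverage-score sampling~\cite{HKPV06}. Start with $C_0=\emptyset$. Given $C_k=C$ with $k<d$, put $C_{k+1}=C+i$ with probability $(P_C)_{ii}/(d-k)$. Whenever $(P_C)_{ii}>0$,
\begin{equation}\label{eq:update}
P_{C+i}=P_C-\frac{P_Ce_ie_i^*P_C}{(P_C)_{ii}},
\qquad
\det(Q_{C+i}Q_{C+i}^*)=(P_C)_{ii}\det(Q_CQ_C^*).
\end{equation}
The first identity removes the direction $P_Ce_i$ from $U_C$. The second holds because $(P_C)_{ii}$ is the squared distance from row $i$ of $Q$ to the row span of $Q_C$. We use three standard consequences.
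\begin{enumerate}
\item[(a)] The probability of drawing the elements of a $k$-set $C$ in a given order is $\det(Q_CQ_C^*)\,(d-k)!/d!$. Hence $C_d$ has law $\mu$ and, given $C_k$, all orders of its elements are equally likely.
\item[(b)] Given $C_{k-1}=R$ with $1\le k\le d-1$, put $K=P_R$ and $s=d-k+1$. The next two elements are $(i,j)$ with probability
\[
\frac{K_{ii}K_{jj}-|K_{ij}|^2}{s(s-1)} .
\]
\item[(c)] Averaging~\eqref{eq:update} gives $\E[P_{C_{k+1}}\mid C_k]=(1-\frac1{d-k})P_{C_k}$. Hence $P_{C_k}/(d-k)$ is a martingale for $0\le k\le d-1$.
\end{enumerate}

Let $\mathcal H_k$ be the space of $U$-valued functions of $C_k$, with inner product $\ip FG=\E[F(C_k)^*G(C_k)]$. Let $D_k:\mathcal H_{k+1}\to\mathcal H_k$ be conditional expectation given $C_k$. By (a), its adjoint is
\[
(D_k^*F)(S)=\frac1{k+1}\sum_{j\in S}F(S-j).
\]
Both maps are contractions that preserve means and constant functions. For $0\le k\le d-1$, put
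\[
\Lambda_k=I-D_kD_k^*,\qquad\text{and write }\Lambda=\Lambda_{d-1}.
\]
When the pivot walk starts from $\mu$, the sets $C^{(1)},C^{(2)},\dots$ form a stationary reversible Markov chain. Each has the law of $C_{d-1}$, and the transition operator is $I-\Lambda$.

\subsection{Three lemmas}

The first lemma is the local-to-global inequality of~\cite{KO20,ALOV19}, in the determinantal case. We include the proof because we will also need its exact remainder.

\begin{lemma}\label{lem:local}
For $1\le k\le d-1$, we have $\Lambda_k\succeq\frac k{k+1}(I-D_{k-1}^*D_{k-1})$. Moreover, $\Lambda_k\succeq\frac1{k+1}I$ on the functions of mean zero.
\end{lemma}
\begin{Proof}
Let $F\in\mathcal H_k$, and let $R,K,s,i,j$ be as in (b). Expanding the square and using (a),
\[
\norm{D_k^*F}^2=\frac1{k+1}\norm F^2+\frac k{k+1}\,\E\big[F(R+i)^*F(R+j)\big].
\]
Given $R$, put $\phi_i=F(R+i)-(D_{k-1}F)(R)$ when $K_{ii}>0$, and $\phi_i=0$ otherwise. Then $\sum_iK_{ii}\phi_i=0$. By (b), the last expectation equals $\norm{D_{k-1}F}^2-\Delta_k(F)$, where
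\[
\Delta_k(F)=\E_R\Big[\frac1{s(s-1)}\sum_{i,j}|K_{ij}|^2\,\phi_i^*\phi_j\Big].
\]
Consequently,
\begin{equation}\label{eq:exact}
\ip F{\Lambda_kF}=\frac k{k+1}\Big(\norm F^2-\norm{D_{k-1}F}^2+\Delta_k(F)\Big).
\end{equation}
The matrix $(|K_{ij}|^2)$ is positive semidefinite by the Schur product theorem. Thus $\Delta_k(F)\ge0$, which is the first claim.

For the second claim, restrict all operators to functions of mean zero and use induction. For $k=0$ this space is zero and there is nothing to prove. If $\Lambda_{k-1}\succeq I/k$, then $\norm{D_{k-1}}^2\le1-1/k$, and the first claim gives $\Lambda_k\succeq I/(k+1)$.
\end{Proof}

Fix $w\in U$. For $0\le k\le d-1$, define $g_k,\bar g_k\in\mathcal H_k$ by
\[
g_k(C)=\frac{P_Cw}{d-k},\qquad \bar g_k=g_k-\frac wd .
\]
By (c), $D_{k-1}g_k=g_{k-1}$ for $k\ge1$, and $g_k$ has mean $w/d$. Since $\norm{P_Cw}^2=w^*P_Cw$, fact (c) also gives
\begin{equation}\label{eq:gnorm}
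\norm{g_k}^2=\frac{\norm w^2}{d(d-k)},\qquad
\norm{\bar g_k}^2=\frac{k\,\norm w^2}{d^2(d-k)} .
\end{equation}

The next lemma is the main estimate. It bounds the quantity that controls the summed correlations of $P_{C^{(t)}}w$ along the walk, as in~\cite{KV86}. The spectral gap alone would bound this quantity only by $\norm w^2$. Inverses are taken on the functions of mean zero.

\begin{lemma}\label{lem:energy}
$\ip{\bar g_{d-1}}{\Lambda^{-1}\bar g_{d-1}}\le\dfrac{H_{d-1}}d\,\norm w^2$.
\end{lemma}
\begin{Proof}
Inversion reverses the order of positive definite operators. Also, $(I-D^*D)^{-1}=I+D^*(I-DD^*)^{-1}D$ whenever $\norm D<1$. Lemma~\ref{lem:local} therefore gives
\[
\Lambda_k^{-1}\preceq\frac{k+1}k\left(I+D_{k-1}^*\Lambda_{k-1}^{-1}D_{k-1}\right).
\]
Put $\rho_k=\ip{\bar g_k}{\Lambda_k^{-1}\bar g_k}$, so that $\rho_0=0$. Using $D_{k-1}\bar g_k=\bar g_{k-1}$ and~\eqref{eq:gnorm},
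\[
\frac{\rho_k}{k+1}\le\frac{\norm{\bar g_k}^2}k+\frac{\rho_{k-1}}k
=\frac{\norm w^2}{d^2(d-k)}+\frac{\rho_{k-1}}k .
\]
Summing over $k=1,\dots,d-1$ gives $\rho_{d-1}/d\le H_{d-1}\norm w^2/d^2$.
\end{Proof}

Let $\mathcal Z=\{F\in\mathcal H_{d-1}: P_CF(C)=0\text{ for all }C\}$, and let $\tau=d(2+\ln d)$.

\begin{lemma}\label{lem:key}
Every $F\in\mathcal Z$ satisfies $\norm F^2\le\tau\ip F{\Lambda F}$.
\end{lemma}
\begin{Proof}
Let $w$ be the mean of $F$, let $\bar F=F-w$, and let $\mathcal E=\ip F{\Lambda F}=\ip{\bar F}{\Lambda\bar F}$. Define $g_{d-1}(C)=P_Cw$ using this $w$. Since $F\in\mathcal Z$,
\[
0=\ip{g_{d-1}}F=\frac{\norm w^2}d+\ip{\bar g_{d-1}}{\bar F}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy},
\[
\frac{\norm w^4}{d^2}\le\ip{\bar g_{d-1}}{\Lambda^{-1}\bar g_{d-1}}\,\mathcal E
\le\frac{H_{d-1}}d\norm w^2\,\mathcal E .
\]
Hence $\norm w^2\le dH_{d-1}\mathcal E$. Lemma~\ref{lem:local} gives $\norm{\bar F}^2\le d\,\mathcal E$. Add the two bounds and use $H_{d-1}\le1+\ln d$.
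\end{Proof}

\subsection{The rate of convergence}

The orthogonal projection of $\mathcal H_{d-1}$ onto $\mathcal Z$ multiplies $F(C)$ by $I-P_C$. Let $\mathcal T$ be the compression of the transition operator to $\mathcal Z$:
\[
(\mathcal TF)(C)=(I-P_C)\,\big((I-\Lambda)F\big)(C),\qquad F\in\mathcal Z .
\]
It is self-adjoint. Since $I-\Lambda\succeq0$, Lemma~\ref{lem:key} shows that
\begin{equation}\label{eq:T}
0\preceq\mathcal T\preceq(1-1/\tau)\,I .
\end{equation}

\begin{Proof}[Proof of Theorem~\ref{thm:contract}]
Let $X_t(C)=\E[M_tM_t^*\mid C^{(t)}=C]$. Each column of $X_t$ belongs to $\mathcal Z$, and $X_1(C)=P_\emptyset-P_C$ is a projector of rank $d-1$. By the Markov property and reversibility,
\[
\E[M_tM_t^*\mid C^{(t+1)}=C]=\E[X_t(C^{(t)})\mid C^{(t+1)}=C]=\big((I-\Lambda)X_t\big)(C),
\]
where operators act column by column. Therefore
\[
X_{t+1}(C)=(\mathcal TX_t)(C)\,(I-P_C).
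\]
Write $\norm X^2=\E\norm{X(C_{d-1})}_F^2$. Right multiplication by an orthogonal projector does not increase the Frobenius norm. So~\eqref{eq:T} gives $\norm{X_t}\le(1-1/\tau)^{t-1}\norm{X_1}$. Finally, $X_1(C)X_t(C)=X_t(C)$, and hence
\[
\E\norm{M_t}_F^2=\E\tr(X_1X_t)\le\norm{X_1}\norm{X_t}\le(d-1)(1-1/\tau)^{t-1}.
\]
This is at most $d(1-1/\tau)^t$, because $\tau\ge d$.
\end{Proof}

By (c), independent circuits would reduce the expected squared error by the factor $1-1/d$ per step. The logarithm lost by the walk is not an artifact of the proof.

\begin{theorem}\label{thm:lower}
For every sufficiently large $d$ there are an $m>d$ and a subspace $U\subseteq\mathbb R^m$ of dimension $d$ whose pivot walk, started from $\mu$, satisfies
\[
\E\norm{M_tw}\ge\frac14\left(1-\frac{120}{d\ln d}\right)^t\norm w
\qquad\text{for all }w\in U\text{ and }t\ge1 .
\]
\end{theorem}

\begin{Proof}
We choose $U$ so that Lemma~\ref{lem:local} is nearly an equality, and then construct a nearly invariant function in $\mathcal Z$.

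\smallskip\noindent\emph{The subspace.}
Form $Q$ by stacking $p$ independent Haar-distributed $d\times d$ orthogonal matrices and dividing by $\sqrt p$. Let $U$ be its column space. Consider a subspace $V\subseteq\mathbb R^d$ of dimension $s\ge2$, and a symmetric operator $Y$ on $V$ of trace zero. Let $v_i$ be the projection of row $i$ of $Q$ onto $V$. Its direction is uniform and independent of its length, and $\sum_i\norm{v_i}^2=s$. A uniform unit vector $u\in V$ has $\E(u^TYu)^2=2\norm Y_F^2/(s(s+2))$. So the left side of
\begin{equation}\label{eq:design}
\sum_i\frac{(v_i^TYv_i)^2}{\norm{v_i}^2}\le\frac2s\norm Y_F^2
\end{equation}
has expectation $2\norm Y_F^2/(s+2)$. Terms with $v_i=0$ are read as zero.

The pairs $(V,Y)$ with $\norm Y_F=1$ form a compact set. On it, the left side is an average of $p$ independent, identically distributed, uniformly bounded continuous functions. By the uniform law of large numbers, for large $p$ some $Q$ satisfies~\eqref{eq:design} for all $V$ and $Y$. Fix such a $Q$.

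In the proof of Lemma~\ref{lem:local}, take $V=\ker Q_R$, so that $K_{ij}=v_i^Tv_j$. Consider one scalar coordinate of the vectors $\phi_i$, and put $Y=\sum_i\phi_iv_iv_i^T$. This has trace zero. Applying the Cauchy--Schwarz inequality and~\eqref{eq:design} to $\norm Y_F^2=\sum_i\phi_iv_i^TYv_i$ gives
\[
\sum_{i,j}K_{ij}^2\phi_i\phi_j=\norm Y_F^2\le\frac2s\sum_iK_{ii}\phi_i^2 .
\]
Sum over the coordinates, and note that $\E_R[\frac1s\sum_iK_{ii}\norm{\phi_i}^2]=\norm F^2-\norm{D_{k-1}F}^2$. Then~\eqref{eq:exact} yields, with $s=d-k+1$,
\begin{equation}\label{eq:reverse}
\ip F{\Lambda_kF}\le\Big(1+\frac2{s(s-1)}\Big)\Big(\norm F^2-\norm{D_{k-1}F}^2\Big).
\end{equation}
The product of these factors over all $s\ge2$ is at most $e^2$.

\smallskip\noindent\emph{The test function.}
Let $\norm w=1$, and define $h_0=g_0$ and $h_k=g_k+D_{k-1}^*h_{k-1}$. Using the inequality $\norm{D_{k-1}h_k}^2\ge2\ip{D_{k-1}h_k}{h_{k-1}}-\norm{h_{k-1}}^2$ and expanding, we get
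\[
\norm{h_k}^2-\norm{D_{k-1}h_k}^2\le\norm{g_k}^2+\ip{h_{k-1}}{\Lambda_{k-1}h_{k-1}} .
\]
Put $h=h_{d-1}$. Since $\Lambda_0=0$, equations~\eqref{eq:reverse} and~\eqref{eq:gnorm} give
\[
\ip h{\Lambda h}\le e^2\sum_k\norm{g_k}^2=\frac{e^2H_d}d,
\qquad
\norm h\le\sum_k\norm{g_k}\le2 .
\]
The value $h(C)$ is the sum over $k$ of the average of $P_Sw/(d-k)$ over the $k$-subsets $S$ of $C$. For such $S$ we have $P_CP_S=P_C$, so $P_Ch(C)=H_dP_Cw$. Thus $F=w-h/H_d$ belongs to $\mathcal Z$, and $\ip F{\Lambda F}\le e^2/(dH_d)$.

\smallskip\noindent\emph{The conclusion.}
Let $F_0(C)=(I-P_C)w$ be the projection of the constant $w$ onto $\mathcal Z$. Then $\norm{F_0}^2=1-1/d$ and $\norm{F-F_0}\le2/H_d$. Put $\beta=16e^2/(dH_d)\le120/(d\ln d)$, and let $\Pi$ be the spectral projector of $\mathcal T$ for the interval $[1-\beta,1]$. We have $\norm{(I-\Pi)F}^2\le\ip F{\Lambda F}/\beta\le1/16$. For large $d$, therefore,
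\[
\norm{\Pi F_0}\ge\sqrt{1-1/d}-\frac14-\frac2{H_d}\ge\frac12 .
\]
As in the preceding proof, $\E[M_tw\mid C^{(t)}=C]=(\mathcal T^{t-1}F_0)(C)$. Since $\mathcal T\succeq0$,
\[
\E\norm{M_tw}\ge\E[w^TM_tw]=\ip{F_0}{\mathcal T^{t-1}F_0}\ge\tfrac14(1-\beta)^t ,
\]
as claimed.
\end{Proof}

This subspace is $\ker A^*$ for any $A$ whose columns form a basis of $U^\perp$, so the lower bound applies to Step 3 of Algorithm 1. It is a bound in terms of $d$; the example may have $m$ much larger than $d$.

\subsection{Computing statistical leverage scores}

Combining the solver with the random projection of Spielman and Srivastava~\cite{SS11} gives the following.

\begin{corollary}\label{cor:lev}
Let $A$ be as in Theorem~\ref{thm:time}, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, all leverage scores of $A$ can be computed within a factor $1\pm\epsilon$ in
$O\big((r+1)^3\epsilon^{-2}m\log^2m\log^2(m/(\epsilon\delta))\big)$ operations.
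\end{corollary}
\begin{Proof}
Let $P$ be the projector onto the range of $A$. The score $\ell_i$ is the squared norm of row $i$ of $P$. Draw $O(\epsilon^{-2}\log(m/\delta))$ independent uniform vectors $c\in\{\pm1\}^m$. Apply the Johnson--Lindenstrauss lemma~\cite{Ach03} to the real and imaginary parts of the rows of $P$. With probability at least $1-\delta/2$, for every $i$ the root mean square of $(Pc)_i$ over these vectors is $(1\pm\epsilon/6)\sqrt{\ell_i}$.

Solve the systems with $b=A^*c$ to accuracy $\epsilon/(6\sqrt m)$, using one sequence of pivots with failure probability $\delta/2$. Each error $v=A\tilde x-Pc$ lies in the range of $A$ and has norm at most $\epsilon/6$. Hence $|v_i|\le\sqrt{\ell_i}\,\epsilon/6$. The mean of $|(A\tilde x)_i|^2$ is therefore $(1\pm\epsilon)\ell_i$.
\end{Proof}

\section{Conclusion}

In exact arithmetic, a nearly linear number of pivots suffices for every least-squares problem. For any particular class of matrices, this reduces fast solving to a question about data structures: how quickly can one project along a circuit, sample from it, and pivot?

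We leave several questions open. Which other classes admit polylogarithmic-time pivots? Totally unimodular matrices are a natural candidate. Is the logarithmic loss of Theorem~\ref{thm:lower} attained by graphs? Can the method be accelerated, or extended to convex losses by letting the weights follow the local curvature?

On the practical side, we have neither analyzed rounding errors nor run experiments. The updates are orthogonal projections, and after Step 1 the matrices $AA_B^{-1}$ typically have polynomially bounded norm. For general two-sparse matrices, however, computing a circuit can involve severe cancellation, and the precision that this requires remains to be determined.

\section*{Appendix}

We state the mixing bound and the data structure used above. For a distribution $\mu$ on the $d$-subsets of $\{1,\dots,m\}$, the \emph{down-up walk} deletes a uniformly random element of the current set, leaving $C$, and then adds $j\notin C$ with probability proportional to $\mu(C+j)$.

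\begin{theorem}[Anari, Liu, Oveis Gharan, Vinzant, and Vuong~\cite{ALOVV21}]\label{thm:mix}
There is an absolute constant $c_0$ with the following property. Suppose that $\sum_N\mu(N)\prod_{i\in N}y_i$ is log-concave on the positive orthant, and let $0<\eta\le1/4$. From any set in the support of $\mu$, the down-up walk is within total variation distance $\eta$ of $\mu$ after $c_0\,d\ln(d/\eta)$ or more steps.
\end{theorem}

A \emph{cluster} of a forest is a connected set of edges with at most two boundary vertices. If it has two, its \emph{path} is the path between them. A \emph{top tree} is a binary hierarchy of clusters whose leaves are the edges of a tree and whose root is the whole tree. The path of a non-leaf cluster is either the path of one child or the concatenation of the paths of both. To \emph{expose} a path is to make it the path of the root.

\begin{theorem}[Alstrup, Holm, de Lichtenberg, and Thorup~\cite{AHLT05}; see also~\cite{ST83}]\label{thm:top}
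A forest on $n$ vertices can be maintained as top trees of height $O(\log n)$ under link, cut, and expose. Each operation takes $O(\log n)$ time and consists of $O(\log n)$ elementary changes. An elementary change splits a root cluster into its children, joins two root clusters, or creates or destroys a single-edge cluster. Connectivity queries, and nearest common ancestors with respect to any root, take $O(\log n)$ time.
\end{theorem}

\end{document}
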